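# Trust the gallery? On what all feature visualizations of a network reveal together

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neural network be rebuilt from pictures of what its units prefer? The most and least activating inputs of a single unit are known to guarantee almost nothing about its behavior. In practice, however, one visualizes every unit. We call this collection the network's *gallery* and ask when it determines the network. For activations such as tanh and softplus there is a sharp threshold. At any depth, almost every network with $d$ inputs and width at most $2d-1$ can be recovered exactly from its gallery by solving linear equations. From width $2d$ on, almost none can. For ReLU, recovery fails much earlier. With one hidden layer and Gaussian weights, the transition occurs at width of order $d^{1/3}$, and we compute the limiting probability of recovery. In deeper random ReLU networks of constant width, a constant fraction of the output weights is undetermined, however large the images are.

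## 1 Introduction

Feature visualization explains a unit by showing inputs that maximize or minimize it (Erhan et al., 2009; Olah et al., 2017). Geirhos et al. (2024) showed that such explanations can be fooled by a small circuit. They also proved that a unit's extremizers and extreme values support no nontrivial worst-case prediction of the unit, even if it is known to be part of a neural network.

Both findings concern one unit at a time. As those authors point out, the units that feed their fooling circuit keep their usual visualizations. Meanwhile, work on circuits proceeds from the input upward and reads each picture in the light of the earlier ones (Olah et al., 2020). Does this give back the information that a single visualization lacks? To our knowledge, this has not been asked. We split the question into three:

1. **Auditor's perspective: Can the gallery determine the network?** Yes. For analytic activations, it generically determines every weight and bias up to width $2d-1$, at any depth (Section 2).
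2. **Adversarial perspective: When can behavior change while every picture stays fixed?** As soon as the last hidden layer has width $2d$. We compute the number of hidden degrees of freedom (Section 3).
3. **Average-case perspective: What happens for ReLU?** Some hidden units switch off on both pictures of the output. This brings the transition down to width $d^{1/3}$ and rules out recovery of wide, deep networks (Section 4).

Table 1 summarizes the answers. The closest earlier work is by Reinbold and Westermann (2020), who numerically recover the objective behind one visualization of a known network. Appendix A discusses the literature, and Appendix B contains the proofs.

**Table 1. Overview.** "Yes" and "No" hold for almost all parameters in the analytic case, and with probability tending to one for Gaussian ReLU networks.

| Activation | Hidden widths | Determined by the gallery? | Theorem |
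|---|---|---|---|
| analytic, $\sigma'$ without zeros | constant, $n<d$ | Yes | 1 |
| analytic | all between $d$ and $2d-1$ | Yes | 1 |
| analytic | all $\ge d$, the last $\ge 2d$ | No | 2 |
| ReLU | one layer, $n\ll d^{1/3}$ | Yes | 3 |
| ReLU | one layer, $n^3/d\to\gamma^2$ | With probability $\approx e^{-0.364\gamma}$ | 3 |
| ReLU | one layer, $d^{1/3}\ll n\ll d$ | No | 3 |
| ReLU | two or more layers of width $n\to\infty$ | No | 4 |

## 2 Auditor's perspective: Can the gallery determine the network?

**Notation and definitions.** A network of depth $L\ge2$ and widths $n_0=d\ge2,n_1,\dots,n_L$ computes

$$h_0(x)=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l).$$

Layers $1,\dots,L-1$ are hidden. The parameters $\theta$ form a Euclidean space $\Theta$, and "almost every" refers to Lebesgue measure. A *unit* is a coordinate of some $z_l$, viewed as a function on an input set $S$.

Following Erhan et al. (2009), we take $S$ to be the unit sphere. In Sections 2 and 3, $S$ may be any real-analytic, positively curved boundary of a compact convex body. This includes arbitrarily close approximations to the boundary of the pixel cube.

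As in Geirhos et al. (2024), the *visualization* of a unit $f$ is

$$\Phi(f)=\Big(\arg\min_S f,\ \arg\max_S f,\ \min_S f,\ \max_S f\Big),$$

where the first two entries are sets. The *gallery* lists $\Phi(f)$ for every unit, labeled by its position. It *determines* the network if no other parameters of the same architecture have the same gallery.

In Sections 2 and 3, $\sigma$ is real-analytic and not a polynomial. An architecture is *regular* if one of the following holds:

- Every hidden width is at least $d$. This case allows GELU and SiLU.
- $\sigma'$ has no zeros, and no hidden layer of width below $d$ is followed by a wider hidden layer.

**Theorem 1.** *Consider a regular architecture of any depth whose hidden widths are at most $2d-1$. For almost every $\theta$, the gallery determines the network. Moreover, $\theta$ can be computed by solving one linear system per unit. It suffices to know, for each unit, any two critical points on $S$ with different values, together with those values.*

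The decoder works upward from the input. Suppose that $h=h_l$ has been recovered. Let $f=a\cdot h+b$ be a unit of the next layer, with pictures $x$ and $y$. Then $(a',b')=(a,b)$ solves

$$
\begin{aligned}
a'^{\top}Dh(x)\big|_{T_xS}&=0, & a'\cdot h(x)+b'&=f(x),\\
a'^{\top}Dh(y)\big|_{T_yS}&=0, & a'\cdot h(y)+b'&=f(y),
\end{aligned}\tag{1}
$$

where $T_xS$ is the tangent space. These are $2d$ linear equations in $n_l+1$ unknowns.

Counting equations does not prove the theorem. The network chooses the points $x$ and $y$, so they cannot be treated as generic. For tanh without biases on the sphere, for instance, one may take $y=-x$, and the second pair of gradient conditions repeats the first. The main work is to show that (1) has full rank at the points that the network selects.

Since any critical points will do, local optima are as useful as global ones. The decoder also checks itself. If each system (1) has a unique solution, then the network is determined, no matter who chose its weights. A hidden circuit is therefore **either reconstructed or flagged by a rank defect**.

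## 3 Adversarial perspective: When can behavior change while every picture stays fixed?

Now consider an adversary who must alter the output without changing the architecture or any entry of the gallery. One unit beyond the width in Theorem 1 is enough.

**Theorem 2.** *Consider a regular architecture whose last hidden layer has width $n\ge2d$. For almost every $\theta$ and every output unit, the choices of that unit's weights and bias that leave the gallery unchanged form a convex set of dimension exactly $n+1-2d$. Different points of this set compute different functions on $S$.*

For tanh, sigmoid and softplus networks of constant hidden width $n$, the two theorems give a complete answer: **the gallery generically determines the network if and only if $n\le 2d-1$.** Depth plays no role.

## 4 Average-case perspective: What happens for ReLU?

Let $\sigma(t)=t_+=\max(t,0)$, and let $S$ be the sphere. We consider networks with one output and no biases, and the decoder is told that the biases vanish. The weights are independent standard Gaussians. By homogeneity, rescaling the variance of a layer changes nothing below.

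Call a unit of the last hidden layer *dark* if it is positive somewhere on $S$, but nonpositive at every maximizer and minimizer of the output. Dark units mirror the silent units of Geirhos et al. (2024), which respond to visualizations but not to data. No adversary is needed to create them.

**Theorem 3.** *Take one hidden layer of width $n\to\infty$, with $n/d\to0$ and $\sqrt{n^3/d}\to\gamma\in[0,\infty]$. Then*

$$\mathbb P(\text{the gallery determines the network})\ \longrightarrow\ \exp\Big(-\frac{1+\sqrt5}{2\sqrt2\,\pi}\,\gamma\Big).$$

The exponent has a simple explanation. A unit with a large positive output weight is on in the maximizing picture, and one with a large negative weight is on in the minimizing picture. For weights of order $\sqrt{n/d}$, interference from the other units decides instead. About $n\sqrt{n/d}$ weights are this small.

Near the transition, the undetermined weights are few and small. With more layers they become numerous, because the width of the preceding layer takes the place of $d$.

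**Theorem 4.** *Fix $L\ge2$, and let $d$ and all hidden widths tend to infinity. Write $m=n_{L-2}$ and $n=n_{L-1}$, and suppose that $n^3/m\to\infty$. If $L=2$, suppose also that $n/d\to0$. For every $\delta>0$ there is $c>0$ such that, with probability at least $1-\delta-o(1)$, at least*

$$c\,\min\big(n,\sqrt{n^3/m}\big)$$

*dark units are strictly negative at every extremizer of the output. Their output weights can be varied jointly over an open set without changing the gallery.*

For constant width and $L\ge3$, we have $m=n$. Thus **a constant fraction of the output weights is undetermined, even if one picture has more pixels than the later layers have parameters.**

## 5 Conclusion

Whether visualizations pin down a network depends on how many of its units are shown, on its width and on its activation.

1. **Auditor's perspective: The impossibility for one unit does not extend to the gallery.** A smooth network of moderate width is generically described in full by its visualizations. Publishing them exactly, with their values, discloses the weights.
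2. **Adversarial perspective: The guarantee ends at width $2d$.** From there on, almost every network can be modified without moving a single picture.
3. **Average-case perspective: ReLU hides weights by itself.** It does so at widths far below those suggested by counting equations.

# Appendix

## A Literature

### A.1 Inverting visualizations

Reinbold and Westermann (2020) observed that the stationarity condition is linear in the direction being visualized. They used this to recover that direction in experiments with known networks. The gradient conditions in (1) are their idea. We add the reconstruction of an unknown network, the proof of full rank up to the sharp width, and the ReLU results.

Geirhos et al. (2024) remark that regularization can make an affine function recoverable, which corresponds to our first layer. Their impossibility theorems are consistent with ours, since their decoder sees one unit and does not know the architecture. DiMattina and Zhang (2008) showed that nondegenerate, non-expanding networks with increasing activations have no interior optimal stimuli. The narrow case of Lemma 1 uses the same argument.

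### A.2 Recovering weights from other data

Weights can be extracted from gradients at chosen inputs (Milli et al., 2019) or from outputs at chosen inputs (Carlini et al., 2020). Sarangi et al. (2026) recover analytic networks layer by layer from hidden activations. They observe every unit at generic inputs whose number exceeds the width. In a gallery, each unit is observed at only two inputs, and these depend on the unknown weights.

Lemma 4(b) adapts the threshold argument behind the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006).

## B Proofs and theory details

### B.1 Helper lemmas for analytic networks

We use two standard facts. A nonzero analytic function on a connected manifold has a null zero set. A smooth map between manifolds of equal dimension sends null sets to null sets, and the image of a lower-dimensional manifold is null.

Fix a regular architecture and a unit $f=a\cdot h_l+b$ with $l\ge1$. Write $n=n_l$.

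**Lemma 1.** *For almost every $\theta$, the gradient of $f$ in $\mathbb R^d$ vanishes nowhere on $S$.*

*Proof.* Discard the null set where $a=0$ or some $W_k$ lacks full rank. On $S\times\Theta$, use $s^k=z_k(x)$ as a coordinate in place of $b_k$, for $1\le k\le l$. This is an analytic change of coordinates. For this proof, put $W_{l+1}=a^\top$, $c_{l+1}=1$, $D_0=I$ and $D_k=\operatorname{diag}\sigma'(s^k)$. The recursion

$$c_k=D_kW_{k+1}^\top c_{k+1}$$

ends with $c_0=\nabla f(x)$.

Suppose that $c_0=0$, and take the largest $k$ with $c_k=0$. If $n_k<d$, regularity makes $D_k$ invertible and $W_{k+1}^\top$ injective, a contradiction. Hence $n_k\ge d$.

For each $i\le n_k$, either $s_i^k$ lies in the discrete zero set of $\sigma'$, or column $i$ of $W_{k+1}$ is orthogonal to $c_{k+1}\neq0$. In our coordinates, $c_{k+1}$ depends on neither $s^k$ nor $W_{k+1}$. So $(x,\theta)$ lies in a countable union of submanifolds of codimension at least $d$. Since $\dim S=d-1$, their projections to $\Theta$ are null. ∎

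Let $\nu(x)$ be the outward unit normal of $S$, and define

$$M(x,y)=\big[\,Dh_l(x)(I-\nu(x)\nu(x)^\top),\ \ Dh_l(y)(I-\nu(y)\nu(y)^\top)\,\big].$$

If $x$ and $y$ are critical for $f|_S$, then $a^\top M=0$. For $a\ne0$, the rank of $M$ is therefore at most

$$r_*=\min(n-1,\,2d-2).$$

Write $f(x)=F_\eta(W_1x+b_1)$, where $\eta$ collects all parameters after the first layer. Put

$$s=W_1x+b_1,\quad s'=W_1y+b_1,\quad c=\nabla F_\eta(s),\quad c'=\nabla F_\eta(s').$$

**Lemma 2.** *For almost every $\theta$, every pair of distinct critical points of $f|_S$ satisfies $\operatorname{rank}M(x,y)=r_*$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. We first build one example, and then show that almost all critical pairs belong to a single analytic family containing it.

**Step 1: an example of rank $r_*$ with $c,c'$ linearly independent.** Choose $x,y\in S$ with nonparallel normals. By strict convexity, neither point lies on the other's tangent hyperplane. We can therefore choose affine coordinates $t_1,\dots,t_d$ in which $x=e_1$, $y=e_2$, and the two tangent hyperplanes are $\{t_1=1\}$ and $\{t_2=1\}$. The first layer absorbs this change of coordinates.

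Let $\rho=\min(n_0,\dots,n_{l-1})$. By regularity, $\rho=d$ or $n\le\rho$, and in particular $\rho\ge2$. Let the layers before $l$ pass each of $t_1,\dots,t_\rho$ through the same chain of single units. Use small weights, and biases at which $\sigma'\ne0$. Then unit $j$ of layer $l$ can be any function

$$\sum_{i\le\rho}w_{ji}\psi(t_i)+\beta_j,$$

where $\psi$ is fixed, $\psi(0)=0$, $\psi(1)=1$, and $\psi'$ has no zero on $[0,1]$. For $l=1$, $\psi$ is the identity.

Put $p_j=\sigma'(w_{j1}+\beta_j)$ and $q_j=\sigma'(w_{j2}+\beta_j)$. Up to the factor $\psi'(0)$ and some zero entries, the tangential derivatives of $h_{l,j}$ at $x$ and $y$ form the row

$$\big(p_jw_{j2},\,q_jw_{j1}\ \big|\ p_jw_{j3},\,q_jw_{j3}\ \big|\ \cdots\ \big|\ p_jw_{j\rho},\,q_jw_{j\rho}\big).$$

Choose $u,v\in\mathbb R$ such that $p=\sigma'(u)$ and $q=\sigma'(v)$ are nonzero and distinct. Let $\kappa=(v-u)/(q-p)$. We use three types of unit:

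| Type | $(w_{j1},w_{j2})$ | $\beta_j$ | $(p_j,q_j)$ | First block of the row |
|---|---|---|---|---|
| I | $(1,1)$ | $u-1$ | $(p,p)$ | $p\,(1,1)$ |
| II | $(\kappa p,\kappa q)$ | $u-\kappa p$ | $(p,q)$ | $\kappa pq\,(1,1)$ |
| III | $(1,0)$ | $u$ | $(\sigma'(u+1),p)$ | $(0,p)$ |

Start with one unit of each type, in this order, with no other weights. For each $i=3,\dots,\rho$, append a unit of type I and a unit of type II, each with the single extra weight $w_{ji}=1$. This gives $2\rho-1$ rows. All rows but the first are linearly independent, because they form a block triangular matrix with invertible $2\times2$ diagonal blocks. The first row is parallel to the second.

If $n\le2\rho-1$, keep the first $n$ units. Otherwise $\rho=d$, and we pad with constant units. In both cases the rank is $r_*$.

Now take $a=(1/p,\,-1/(\kappa pq),\,0,\dots,0)$. Both $x$ and $y$ are critical, and

$$\partial_1f(x)=\psi'(1)(1-p/q)\ne0,\qquad \partial_2f(y)=\psi'(1)(1-q/p)\neq0.$$

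So $W_1^\top c$ and $W_1^\top c'$ are nonzero multiples of $\nu(x)$ and $\nu(y)$. Hence $c$ and $c'$ are independent.

**Step 2: criticality becomes a linear condition.** For $x\ne y$, let $\Delta=y-x$ and let $\Pi$ be the orthogonal projection onto $\Delta^\perp$. Replace the coordinates $(W_1,b_1)$ by $(s,s',U)$, where $U=W_1\Pi$. Thus

$$W_1=U+(s'-s)\Delta^\top/|\Delta|^2.$$

Let $B$ be the manifold of tuples $(x,y,s,s',\eta)$ with $x\neq y$. It is analytic, and it is connected because $d\ge2$. The vectors $c,c'$ are analytic functions on $B$.

The two points are critical exactly when $W_1^\top c=\lambda\nu(x)$ and $W_1^\top c'=\lambda'\nu(y)$ for some scalars $\lambda,\lambda'$. Taking inner products with $\Delta$ gives

$$\lambda=\frac{c\cdot(s'-s)}{\nu(x)\cdot\Delta},\qquad \lambda'=\frac{c'\cdot(s'-s)}{\nu(y)\cdot\Delta}.$$

The denominators are nonzero by strict convexity. The remaining conditions are

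$$U^\top c=\lambda\,\Pi\nu(x),\qquad U^\top c'=\lambda'\,\Pi\nu(y).\tag{2}$$

Write (2) as $C^\top U=Y$, where $C=[c,c']$ and $Y$ are analytic on $B$.

**Step 3: pairs with $c,c'$ independent.** Where $\det C^\top C\ne0$, the solutions of (2) are

$$U=C(C^\top C)^{-1}Y+\big(I-C(C^\top C)^{-1}C^\top\big)V\Pi,\qquad V\in\mathbb R^{n_1\times d}.\tag{3}$$

They form an affine bundle $Z$ of dimension $\dim B+(n_1-2)(d-1)=\dim\Theta$. Formula (3) is a submersion onto $Z$.

Let $R$ be the sum of the squared $r_*\times r_*$ minors of $M$. By the chain rule, $R$ is a polynomial in $U$ whose coefficients are analytic on $B$. Substitute (3) and multiply by a power of $\det C^\top C$. The result is analytic on the connected manifold $B\times\mathbb R^{n_1\times d}$, and it is not identically zero by Step 1. Hence $\{R=0\}$ is null in $Z$, and its projection to $\Theta$ is null.

**Step 4: pairs with $c,c'$ dependent.** By Lemma 1, we may assume that $W_1^\top c$ and $W_1^\top c'$ are nonzero. Dependence then forces $\nu(y)=-\nu(x)$. Since the curvature is positive, this makes $y$ a smooth function of $x$.

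Impose only the first equation of (2). Over the tuples $(x,s,s',\eta)$ with $c\ne0$, its solutions form an affine bundle with fibers of dimension $(n_1-1)(d-1)$. This bundle again has dimension $\dim\Theta$. The function $\det C^\top C$ is analytic in $(s,s',\eta)$ and is not identically zero by Step 1. So the dependent pairs are null in the bundle, and they project to a null subset of $\Theta$. ∎

### B.2 Proof of Theorem 1

For almost every $\theta$, every unit is nonconstant on $S$, because its difference at two fixed points is a nonzero analytic function of $\theta$. We may also assume that Lemma 2 holds for every unit beyond the first layer.

Suppose that $h_l$ is known, and consider a unit $f=a\cdot h_l+b$. For $l\ge1$, Lemma 2 and $n_l\le2d-1$ give $\operatorname{rank}M=n_l-1$. The gradient conditions in (1) then force $a'=ta$ for a scalar $t$. For $l=0$ they do so directly, since $a'$ and $a\neq0$ are both parallel to $\nu(x)$.

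Subtracting the two value equations gives $t(f(x)-f(y))=f(x)-f(y)\neq0$. Hence $t=1$, and then $b'=b$. By induction over the layers, any parameters consistent with the data equal $\theta$. ∎

### B.3 Proof of Theorem 2

Write $f=a\cdot h+b$ with $h=h_{L-1}$. Besides Lemmas 1 and 2, three properties hold for almost every $\theta$.

*The extremizers are unique.* The function $\theta\mapsto\max_S f_\theta$ is locally Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, its gradient equals $\nabla_\theta f_\theta(x)$ for every maximizer $x$. The components for $b_1$ and $W_1$ are $c$ and $cx^\top$. Since $c\ne0$ by Lemma 1, they determine $x$. The same argument applies to the minimizer $y$.

*The extremizers are nondegenerate.* Vary $W_1$ by $E$ and $b_1$ by $-Ex$. The tangential gradient at $x$ changes by the projection of $E^\top c$, which is an arbitrary tangent vector when $c\neq0$. By parametric transversality (Sard's theorem), for almost every $\theta$ all critical points with $c\ne0$ have an invertible Hessian.

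*The functions $1,h_1,\dots,h_n$ are linearly independent on $S$,* where $h_j$ now denotes a coordinate of $h$. For continuous nonpolynomial $\sigma$, the functions $\sigma(wt+\beta)$ span a dense subspace of $C[0,1]$ (Leshno et al., 1993). Units of the form $w\psi(t_1)+\beta$, as in Step 1 above, therefore give one independent example. An evaluation determinant at $n+1$ suitable points is then a nonzero analytic function of $\theta$.

Now consider the homogeneous version of (1). By Lemma 2, its gradient conditions leave a space of dimension $n-2d+2$, which contains $a$. The condition $a'\cdot(h(x)-h(y))=0$ removes one more dimension, because $a$ violates it. The bias is then determined. So the solution space has dimension $n+1-2d$, and it contains every change of $(a,b)$ that preserves the gallery.

Conversely, let $g=a'\cdot h+b'$ be a homogeneous solution. Both $g$ and its tangential gradient vanish at $x$. Together with the first two properties and compactness, this gives constants $C_1,C_2>0$ such that

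$$|g(w)|\le C_1|(a',b')|\,|w-x|^2,\qquad f(x)-f(w)\ge C_2|w-x|^2\qquad(w\in S).$$

Analogous bounds hold at $y$. Hence $\Phi(f+g)=\Phi(f)$ for all sufficiently small solutions, and no other unit changes. Finally, convex combinations of functions with the same visualization also have that visualization. The third property shows that the functions are distinct. ∎

### B.4 Proof of Theorem 3

Write $f(x)=\sum_ja_j(w_j\cdot x)_+$, where the $w_j$ are the rows of $W\in\mathbb R^{n\times d}$. Put $a_-=(-a)_+$. With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of $W$ lie within $\sqrt n+t$ of $\sqrt d$ (Vershynin, 2012, Corollary 5.35).

**Lemma 3.** *Suppose that $W$ has rank $n<d$, and that $a$ has entries of both signs and no zero entry. Then the gallery determines the network if and only if no unit is dark.*

*Proof.* The hypotheses give $f_{\min}<0<f_{\max}$. Let $K=d(WW^\top)^{-1}$ and

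$$\Lambda(y)=2a\cdot y_+-y^\top Ky,\qquad y\in\mathbb R^n.$$

Every $y$ equals $tWx$ for some $t\ge0$ and some unit vector $x$ in the row space of $W$. Then $\Lambda(y)=2tf(x)-t^2d\le f_{\max}^2/d$. By homogeneity, every maximizer $x$ of $f$ lies in the row space. Hence $y=f_{\max}Wx/d$ maximizes $\Lambda$.

Put $\beta_j=-\sum_{i\ne j}K_{ji}y_i$. The coordinate $y_j$ maximizes $2a_jt_++2\beta_jt-K_{jj}t^2$ over $t\in\mathbb R$. The maxima over $t\ge0$ and $t\le0$ are $(a_j+\beta_j)_+^2/K_{jj}$ and $(-\beta_j)_+^2/K_{jj}$. Define $T_j=-a_j/2$ if $a_j>0$, and $T_j=|a_j|$ if $a_j<0$. Comparing the two maxima gives

$$\beta_j>T_j\Rightarrow y_j>0,\qquad \beta_j<T_j\Rightarrow y_j\le0,\qquad |K_{jj}y_j-(a_j)_+|\le3|\beta_j|.\tag{4}$$

The comparison also shows that $y_j>0$ implies $a_j=(Ky)_j$, and that $a_j>0$ implies $y_j\ne0$. Replacing $a$ by $-a$ gives the corresponding statements for minimizers.

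The first-layer visualizations reveal $W$, so the gallery reveals $K$ and every such $y$. If unit $j$ is positive at some extremizer, the identity above fixes $a_j$ in every network with this gallery.

Conversely, let unit $j$ be dark. By symmetry, assume that $a_j>0$. Then $w_j\cdot x<0$ at every maximizer. A small increase of $a_j$ leaves $f$ unchanged near the maximizers, so by compactness it preserves them and their value. It can only raise $f$, and it leaves $f$ unchanged at the minimizers. So it preserves those as well. ∎

The case $\gamma=\infty$ follows from Theorem 4, whose proof does not use Theorem 3. Let $\gamma<\infty$ and $\varepsilon=\sqrt{n/d}$. Then $n\varepsilon\to\gamma$ and $\varepsilon\sqrt n\to0$. The hypotheses of Lemma 3 hold with probability tending to one, so it remains to count dark units.

**Step 1: linearization.** Write $WW^\top/d=I+\Xi$. In operator norm, $\Xi=O_P(\varepsilon)$ and $K=I-\Xi+O_P(\varepsilon^2)$. Let $X^\circ$ denote the off-diagonal part of a matrix $X$, so that $\|X^\circ\|\le2\|X\|$ and $\beta=-K^\circ y$. By (4),

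$$|y-a_+|\le3|\beta|+\|K-I\|\,|y|=O_P(\varepsilon)\,|y|.$$

Therefore $|y-a_+|=O_P(\varepsilon\sqrt n)$, and

$$|\beta-\Xi^\circ a_+|=O_P(\varepsilon^2\sqrt n)=o_P(\varepsilon).$$

This holds uniformly over all maximizers, and likewise over all minimizers with $a_-$ in place of $a_+$.

Put $\xi^\pm=(\sqrt2/\varepsilon)\,\Xi^\circ a_\pm$ and $s_j=\sqrt2\,|a_j|/\varepsilon$. By (4), a unit with $a_j>0$ is dark exactly when

$$\xi_j^+<-s_j/2\quad\text{and}\quad\xi_j^-<s_j,\tag{5}$$

up to an $o_P(1)$ error in the thresholds that is uniform in $j$. For $a_j<0$, exchange $\xi^+$ and $\xi^-$.

**Step 2: large weights.** Fix $R>0$. The density of $s_j$ is $(\varepsilon/\sqrt\pi)\,e^{-\varepsilon^2s^2/4}$, and $\mathbb E[(\xi_j^\pm)^2\mid a_j]=(n-1)/n$. Once the error in (5) is below $R/4$, a dark unit with $s_j>R$ must have $|\xi_j^{\operatorname{sign}a_j}|\ge s_j/4$. By Chebyshev's inequality, the probability that such a unit exists is at most

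$$\frac{n\varepsilon}{\sqrt\pi}\int_R^\infty\frac{16}{s^2}\,ds+o(1)=\frac{16\gamma}{\sqrt\pi R}+o(1).$$

**Step 3: small weights.** Let $J=\{j:s_j\le R\}$. The points $(s_j)_{j\in J}$ converge to a Poisson process of intensity $\gamma/\sqrt\pi$ on $[0,R]$. Put $v^\pm=\sum_{i\notin J}(a_i)_\pm w_i$. For $j\in J$,

$$\xi_j^\pm=\sqrt{2/(nd)}\;w_j\cdot v^\pm+o_P(1),$$

because there are $O_P(1)$ omitted terms, each of size $O_P(\varepsilon/\sqrt n)$.

Given $a$, the vectors $v^+$, $v^-$ and $(w_j)_{j\in J}$ are independent isotropic Gaussians. The norms of $v^\pm$ are $(1+o_P(1))\sqrt{nd/2}$, and the angle between them tends to $\pi/2$. So the pairs $(\xi_j^+,\xi_j^-)_{j\in J}$ converge to independent standard Gaussian pairs, independently of the $s_j$.

By (5), the number of dark units in $J$ is asymptotically Poisson with mean

$$\frac{\gamma}{\sqrt\pi}\int_0^R\mathbb P(Y<s<2X)\,ds,$$

where $X,Y$ are independent standard Gaussians. As $R\to\infty$, the integral tends to $\mathbb E\max(0,2X,Y)-\mathbb EY_+$.

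By Cauchy's perimeter formula, the expected maximum of a standard Gaussian linear form over a planar convex body is its perimeter divided by $2\sqrt{2\pi}$. The triangle with vertices $(0,0),(2,0),(0,1)$ has perimeter $3+\sqrt5$. Hence the integral tends to

$$\frac{3+\sqrt5}{2\sqrt{2\pi}}-\frac1{\sqrt{2\pi}}=\frac{1+\sqrt5}{2\sqrt{2\pi}}.$$

Letting $n\to\infty$ and then $R\to\infty$ proves the theorem. ∎

### B.5 Proof of Theorem 4

In a deep network we have no formula for the extremizers. We instead remove a few units with small output weights, and show that putting them back rarely changes their signs at the extremizers. The following lemma makes this possible without any knowledge of the earlier layers.

**Lemma 4.** *Let $H\subset\mathbb R^m$ be compact, and let $g$ be continuous on $\mathbb R^m$ with $g(0)=0$. Fix $a_1,\dots,a_N\ge1$, and let $w_1,\dots,w_N$ be independent standard Gaussian vectors. On $H$, define*

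$$G(u)=g(u)+\sum_ia_i(w_i\cdot u)_+,\qquad A(u)=\#\{i:w_i\cdot u>0\}.$$

*(a) With probability at most $2^{-0.4N}$, we have $\max G>0$ and $A(u)\le N/10$ at some maximizer $u$.*

*(b) Fix $v\ne0$ and $\tau>0$. With probability at most $\tau\sqrt N|v|$, there exist a maximizer $u$ and a point $u'\in H$ with*

$$v\cdot u\le0<v\cdot u'\qquad\text{and}\qquad G(u')+\tau A(u')\,v\cdot u'>\max G.$$

*Proof.* (a) For a set $Q$ of indices, let $G_Q$ be $G$ without the terms in $Q$. Choose a maximizer $u_Q$ of $G_Q$ measurably, so that it is independent of $(w_i)_{i\in Q}$.

Suppose that $\max G>0$ and that all terms in $Q$ vanish at some maximizer of $G$. Then $G_Q(u_Q)\ge\max G\ge G(u_Q)$. It follows that $u_Q\ne0$ and that $w_i\cdot u_Q\le0$ for all $i\in Q$. This has probability at most $2^{-|Q|}$. Sum over the at most $2^{0.47N}$ sets of size $N-\lfloor N/10\rfloor$.

(b) Write $w_i=w_i^0+Tv$, where $T=\sum_iw_i\cdot v/(N|v|^2)$. Then $T$ is Gaussian with variance $1/(N|v|^2)$ and is independent of the $w_i^0$. Condition on the latter, and write $G_t$ for the function obtained when $T=t$. Define

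$$M^+(t)=\sup_{u\in H,\ v\cdot u>0}G_t(u),\qquad M^-(t)=\sup_{u\in H,\ v\cdot u\le0}G_t(u).$$

We may assume that both sets are nonempty. The function $M^+$ is nondecreasing, and $M^-$ is nonincreasing. On the event in question, $M^+(T)\le M^-(T)$, whereas

$$M^+(T+\tau)\ge G(u')+\tau A(u')\,v\cdot u'>M^-(T)\ge M^-(T+\tau).$$

Since $M^+-M^-$ is nondecreasing, this confines $T$ to an interval of length $\tau$. The density of $T$ is at most $\sqrt N|v|$. ∎

Let $H=h_{L-2}(S)$, and view the output as the function $f(u)=\sum_{j\le n}a_j(w_j\cdot u)_+$ on $H$. The set $H$ is independent of $a$ and of the $w_j$.

Fix an integer $k\ge1$ and a number $\alpha\in(0,1)$, both to be chosen later. Put

$$t=\alpha\min\big(1,\sqrt{n/m}\big),\qquad I=\{j:|a_j|\le t\}.$$

Our assumptions give $nt\to\infty$. So with probability tending to one, $|I|\ge0.4\,nt$, at least $n/10$ weights satisfy $a_j\ge1$, and at least $n/10$ satisfy $a_j\le-1$. We work on this event.

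Choose a uniformly random subset $J\subset I$ of size $k$. Let $F$ be $f$ without the units in $J$, and let $u^+,u^-$ be a measurable maximizer and minimizer of $F$. Given $a$ and $J$, they are independent of $(w_j)_{j\in J}$. With $\|u\|_J=\max_{j\in J}|w_j\cdot u|$, we have

$$|f(u)-F(u)|\le kt\,\|u\|_J.\tag{6}$$

**Step 1: with probability tending to one, $f$, $F$ and each unit in $J$ take both signs.** Evaluate the network at $q$ fixed orthonormal inputs. We use the Gaussian limit of wide networks (Hanin, 2023). At fixed depth, as all hidden widths grow, the $q$ normalized values of a unit in layer $l$ converge in law to standard Gaussians with a common pairwise correlation $\varrho_l$. Here $\varrho_1=0$, and $\varrho_{l+1}=2\,\mathbb E[X_+Y_+]$ for standard Gaussians $X,Y$ with correlation $\varrho_l$. Thus $0\le\varrho_l<1$, independently of $q$.

The limiting probability that all $q$ values share a sign therefore tends to zero as $q\to\infty$. This covers $f$ and the units in $J$. It also covers $F$, because deleting $J$ changes the normalized outputs by $O_P(k/\sqrt n)$. In particular, $u^\pm\ne0$.

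**Step 2: with probability tending to one, the cosine of the angle between $u^+$ and $u^-$ is at least $-0.92$.** For $L\ge3$, both vectors lie in the nonnegative orthant.

For $L=2$, the assumption $n/d\to0$ makes all singular values of $W$ equal to $(1+o_P(1))\sqrt d$. So $WS$ contains a ball about zero of radius $(1-o_P(1))\sqrt d$. Testing $F$ along the positive and negative parts of its weight vector gives

$$F(u^+)-F(u^-)\ge(\sqrt2-o_P(1))\sqrt{nd}.$$

On the other hand, both $F$ and the linear function $F(u)-F(-u)$ have Lipschitz constant at most $|a|\,\|W\|=(1+o_P(1))\sqrt{nd}$. Adding and subtracting $F(-u^+)$ gives

$$F(u^+)-F(u^-)\le(1+o_P(1))\sqrt{nd}\,\big(1+|u^++u^-|\big).$$

Hence $|u^++u^-|\ge0.4$ with probability tending to one, which is the claim.

**Step 3: some removed unit is negative at both points.** Call $j\in J$ a *candidate* if

$$w_j\cdot u^\pm<-\|u^\pm\|_J/k\quad\text{for both signs.}$$

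Given $u^\pm$, the $k$ pairs $(w_j\cdot u^+/|u^+|,\ w_j\cdot u^-/|u^-|)$ are independent Gaussian pairs with unit variances. By Step 2 their correlation is at least $-0.92$. So each pair has both entries below $-1$ with probability at least an absolute constant $p_0>0$. By Chebyshev's inequality, all $2k$ entries lie in $[-k,k]$ except with probability at most $2/k$. Thus a candidate exists except with probability at most $(1-p_0)^k+2/k+o(1)$.

**Step 4: candidates stay negative when the removed units return.** Apply Lemma 4 to both $f$ and $F$, using the $N\ge n/10$ units with $a_i\ge1$ and conditioning on everything else. By part (a) and Step 1, we may assume that $A>N/10$ at every maximizer of either function.

Apply part (b) with $\tau=40k^2t/N$ to each of the at most $4k^2$ vectors

$$\pm\big(w_j\pm w_i/(2k)\big),\qquad i,j\in J.$$

Each has expected norm at most $2\sqrt m$. So the probability that any event in (b) occurs, for either function, is at most

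$$2\cdot4k^2\cdot\tau\sqrt N\cdot2\sqrt m=640\,k^4t\sqrt{m/N}\le2100\,k^4\alpha.$$

Assume that none occurs. Let $j$ be a candidate, and suppose that $w_j\cdot u\ge0$ at some maximizer $u$ of $f$. Choose $i\in J$ and a sign such that $\pm w_i\cdot u=\|u\|_J$. Then $v=w_j\pm w_i/(2k)$ satisfies

$$v\cdot u\ge\frac{\|u\|_J}{2k},\qquad -v\cdot u^+>\frac{\|u^+\|_J}{2k}>0.$$

The two gaps $F(u^+)-F(u)$ and $f(u)-f(u^+)$ are nonnegative. By (6), their sum is at most $kt(\|u\|_J+\|u^+\|_J)$. There are two cases.

- If $\|u\|_J\ge\|u^+\|_J$, then $v\cdot u>0$ and
$$F(u^+)-F(u)\le4k^2t\,v\cdot u<\tau A(u)\,v\cdot u.$$
This is the event in (b) for $F$ and $v$.
- If $\|u\|_J<\|u^+\|_J$, then
$$f(u)-f(u^+)\le4k^2t\,(-v\cdot u^+)<\tau A(u^+)\,(-v\cdot u^+).$$
This is the event in (b) for $f$ and $-v$.

Both cases are excluded. So every candidate is strictly negative at every maximizer of $f$. The same argument applied to $-f$ covers the minimizers.

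**Step 5: counting.** Let $\mathcal D$ be the set of dark units that are strictly negative at all extremizers. We have shown that

$$\mathbb P(J\cap\mathcal D=\emptyset)\le(1-p_0)^k+2/k+4200\,k^4\alpha+o(1).$$

Choose $k$, and then $\alpha$, so that the right side is at most $\delta/2+o(1)$.

The set $\mathcal D$ depends only on the network. If $|\mathcal D\cap I|<|I|/(2k)$, then a union bound shows that $J$ misses $\mathcal D$ with conditional probability at least $1/2$. Hence, with probability at least $1-\delta-o(1)$,

$$|\mathcal D|\ge\frac{|I|}{2k}\ge\frac{\alpha}{5k}\min\big(n,\sqrt{n^3/m}\big).$$

Finally, all units in $\mathcal D$ are off on an open neighborhood of the extremizers. On its compact complement, $f$ is bounded away from both extreme values. Small changes of their output weights therefore preserve $\Phi(f)$, and they affect no other unit. ∎

## C Limitations

1. The results concern the information in an exact gallery. We give no bound on the precision that a deep network requires, and no claim that a person could do the decoding by eye.
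2. The gallery includes the extreme values. Theorem 1 also needs a curved constraint set, so it does not cover the exact cube or objectives averaged over random transformations.
3. We treat fully connected networks. Convolutions, narrow bottlenecks followed by wider layers, and layers of width at least $2d$ followed by a narrower last hidden layer remain open.
4. Trained weights could lie in the exceptional null set of Theorem 1, although the ranks in (1) would show this. Theorems 3 and 4 assume Gaussian weights and no biases, and for one hidden layer they assume $n=o(d)$.
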